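# Which Aperture Should Be Shifted? Universal Fixed Masks for Snapshot Compressive Imaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recovery guarantees for snapshot compressive imaging (SCI) draw the masks at random after the class of scenes has been chosen. A mechanical camera instead carries one fixed aperture, and only its position can be randomized. We ask whether one aperture can serve every compressible class. Suppose that each frame uses an independent random position out of $N$, and that the sensor has $n$ pixels. We show that the largest compression rate that a fixed aperture can support for all classes is $\min(n,N)^{1-o(1)}$ bits per frame. It is attained, at any light throughput, by thresholding the sum of the squared digits of the pixel index. Both the aperture and the decoder matter exponentially. A maximal-length sequence fails for every decoder at a rate logarithmic in $N$. Compressible signal pursuit, the decoder of the existing theory, fails at such a rate for every aperture. We also give a fixed aperture that improves, in mean squared error, on the published bounds for i.i.d. masks while using $\lceil\log_2 n\rceil^2$ random bits per frame. Finally, we give one that supports rate $n^{1/2-o(1)}$ when it slides by one pixel per frame from a single random offset.

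## I. Introduction

An SCI system multiplies each of $B$ frames by a mask and records the sum of the products as one image. In common video and spectral cameras, the $B$ masks are translates of a single printed aperture [5], [6]. The theory of these systems describes a class of scenes by a compression code with $2^{Br}$ codewords. It bounds the error of compressible signal pursuit (CSP) by a union bound over the codebook [1]–[4].

Zhao and Jalali [1] analyze i.i.d. and Markov binary masks in this way. They also ask whether the initial mask of a randomly shifted system can be optimized, but their models do not include a fixed initial mask. Such a mask defeats the union bound. With $N$ positions there are only $N^B$ possible sensing matrices, so every nonempty failure event has probability at least $N^{-B}$ under independent uniform shifts. Once $r>\log_2N$, the codewords outnumber the matrices. This leads to two questions.

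**Question 1.** Is there one aperture whose random shifts recover every compressible class, at rates far above $\log_2 N$? If so, what is the largest rate?

**Question 2.** Is this still possible when the aperture slides rigidly, so that only its starting point is random?

Our contributions are as follows.

1. We show that CSP fails at rate $\log_2(N+1)$ for every aperture. We also show that every decoder fails at a rate equal to the dimension, over $\mathbb F_2$, of the span of the masks and the all-one vector.
2. We construct an explicit aperture and a decoder that succeed up to rate $\min(n,N)^{1-o(1)}$. This is optimal up to the $o(1)$ and answers Question 1. With quasi-polynomially many positions, the rate reaches the optimal order $n$.
3. We answer Question 2 positively for rates up to $n^{1/2-o(1)}$. For stationary scenes this gives a mask with no randomness at all.

### A. Related work

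CSP was introduced in [4] and applied to SCI with Gaussian masks in [3]. Binary masks are treated in [1] and in its extended version [2]. In these works the masks have entropy proportional to $nB$. Translated masks have been optimized experimentally [7]. Classical aperture design aims at a flat or prescribed spectrum [8], [9], which we show is not sufficient here. For sparse vectors and unrestricted matrices, Clum and Mixon [10] study non-uniform recovery with far fewer random bits than nonzero entries. We know of no earlier guarantee for arbitrary compression codes with a fixed aperture.

Several of our tools come from elsewhere. Alon, Moitra and Sudakov [11], building on Fox and Loh [12] and on Behrend's spheres [13], decompose nearly complete graphs into large induced matchings. We use their scheme of a concentrated quadratic form followed by greedy coloring. We extend it to cyclic shifts, to a graph and its complement simultaneously, and to $B$ disjoint graphs. Theorem 3 uses Nisan–Wigderson designs [14] in the weak form of [15]. The idea that the associated restrictions determine a low-entropy source is due to Ta-Shma, Umans and Zuckerman [16]. Our decoder is built on the exponentially weighted forecaster [17].

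### B. Notations

Frames are indexed by $b=1,\dots,B$, where $B\ge2$, and pixels by $j=0,\dots,n-1$. Vectors are bold, $\mathbf 1$ is the all-one vector, and $\|\cdot\|$ is the Euclidean norm. A mask entry is *open* if it equals 1 and *closed* if it equals 0. In Sections V-C and V-F, $\mathbf j,\mathbf s,\mathbf z$ denote vectors of base-$q$ digits.

### C. Outline

Section II sets up the model, and Section III describes the decoder. Section IV states the results, and Section V proves them. Section VI concludes.

## II. Problem statement

A data cube $\mathbf x\in\mathbb R^{nB}$ is measured as $\mathbf y=\mathbf H\mathbf x$, where
$$y_j=\sum_{b=1}^B D_{bj}x_{bj},\qquad D_{bj}\in\{0,1\}.$$
A *bank* is a fixed matrix $A\in\{0,1\}^{N\times n}$. Its rows are the masks seen in the $N$ positions of the aperture. Frame $b$ uses position $s_b$, so $D_{bj}=A(s_b,j)$. Any bank can be realized by printing its masks side by side on one plate.

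Our main examples are *periodic apertures* $a:\mathbb Z_N\to\{0,1\}$, for which $A(s,j)=a(j+s)$. If pixel $(u,v)$ has index $j=u+n_1v$, these masks are planar translates of the plate $(u,v)\mapsto a(u+n_1v)$.

We consider two kinds of motion.

- With *independent shifts*, $s_1,\dots,s_B$ are i.i.d. and uniform.
- With a *sweep*, $s_b=s+b$ for a single uniform $s\in\mathbb Z_N$.

The bank is fixed first. The class of scenes and the scene $\mathbf x$ are chosen next, with knowledge of the bank. The shifts are drawn last and are known to the decoder. We write
$$\mathrm{MSE}(\mathbf x)=\frac1{nB}\,\mathrm E\|\mathbf x-\hat{\mathbf x}\|^2,$$
where the expectation is over the shifts.

## III. Compression-based SCI recovery

Let $\mathcal Q\subset[-\rho/2,\rho/2]^{nB}$. As in [1], a code of rate $r$ and distortion $\delta$ assigns to each $\mathbf x\in\mathcal Q$ a codeword $\tilde{\mathbf x}\in\mathcal C$ with $\|\mathbf x-\tilde{\mathbf x}\|^2\le\delta$, where $|\mathcal C|\le2^{Br}$. After clipping, we may assume that the codewords lie in the same cube. CSP returns a codeword minimizing $\|\mathbf y-\mathbf H\mathbf c\|$.

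Our decoder rests on a different observation. If we could predict what pixel $j$ would have read with $D_{bj}$ flipped, then subtracting $y_j$ would reveal $x_{bj}$. The following structure makes this prediction possible.

**Definition.** A set $\Gamma$ of entries of $A$ is a *flip set of value* $\gamma\in\{0,1\}$ if

- $A(s,j)=\gamma$ for every $(s,j)\in\Gamma$, and
- $A(s,j')=1-\gamma$ whenever $(s,j)$ and $(s',j')$ are distinct members of $\Gamma$.

We call $A$ an *$(m,\eta)$-bank* if at most $Nn/m$ disjoint flip sets cover all but $\eta Nn$ of its entries. We call it a *one-sided $(m,\eta)$-bank* if at most $Nn/m$ disjoint flip sets of value 0 cover all but $\eta Nn$ of its closed entries.

A flip set is an induced matching in the bipartite graph of $A$ or in its complement.

Fix an ordering of each flip set. To estimate $x_{bj}$, the decoder looks up the entry $(s_b,j)$. If the entry is uncovered, it outputs 0. Otherwise the entry is the $t$-th member of a flip set $(\sigma_1,j_1),(\sigma_2,j_2),\dots$. The decoder then averages the codewords with weights
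$$\pi(\mathbf c)\propto\exp\Big(-\frac1{2B^2\rho^2}\sum_{u<t}\big(y_{j_u}-(\mathbf H\mathbf c)_{j_u}\big)^2\Big).\tag{1}$$
Writing $\bar{\mathbf c}$ for this average, it outputs
$$\hat x_{bj}=\bar c_{bj}+(1-2D_{bj})\big((\mathbf H\bar{\mathbf c})_j-y_j\big).\tag{2}$$
One-sided banks use simpler variants, which are given in Section V-A.

**Proposition 1.** *Suppose that every column of $A$ has at most $pN$ open entries. Put $\kappa_p=(1+Bp)^2+Bp$. For every code of rate $r$ and distortion $\delta$, there are decoders satisfying the following bounds for all $\mathbf x\in\mathcal Q$.*

*(i) For an $(m,\eta)$-bank with independent shifts,*
$$\mathrm{MSE}(\mathbf x)\le\kappa_p\frac{\delta}{nB}+\rho^2\Big(\frac\eta4+\frac{2B^3r}{m}\Big).$$

*(ii) For a one-sided $(m,\eta)$-bank with independent shifts,*
$$\mathrm{MSE}(\mathbf x)\le\frac{\delta}{nB}+\rho^2\Big(\frac{\eta+Bp}4+\frac{2Br}{m}\Big).$$

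*(iii) Suppose that the bank is a one-sided $(m,\eta)$-bank, that each $s_b$ is uniform, and that no pixel is ever open in two frames. Then, whatever the dependence between the shifts,*
$$\mathrm{MSE}(\mathbf x)\le\frac{\delta}{nB}+\rho^2\Big(\frac\eta4+\frac{2Br}{m}\Big).$$

## IV. Characterization of effect of the aperture

### A. Arbitrary apertures: two obstructions

Let $L$ be the dimension of the subspace of $\mathbb F_2^n$ spanned by $\mathbf 1$ and the rows of $A$. Then $L\le\min(N+1,n)$.

**Theorem 1.** *Consider any bank and any joint distribution of the shifts.*

*(a) There is a class with a code of rate $L$ and distortion zero on which every decoder has $\mathrm{MSE}(\mathbf x)\ge\rho^2/18$ for some $\mathbf x$.*

*(b) For every $\delta>0$, there is a class with a code of rate $\log_2(N+1)$ and distortion at most $\delta$, and a scene $\mathbf x$ in it, with the following property. Whenever $\mathbf H\ne0$, every CSP solution satisfies*
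$$\frac1{nB}\|\mathbf x-\hat{\mathbf x}\|^2\ge\Big(1-\frac1B\Big)\frac{\rho^2}4.$$

A maximal-length sequence of period $N=2^h-1$ has ideal autocorrelation. Its shifts all obey one linear recurrence of order $h$, so $L\le h+1$. By part (a), this classical aperture fails for every decoder at rate $\log_2(N+1)+1$. By part (b), no aperture does better if the decoder is CSP.

### B. Independent shifts: the digit-square aperture

Let $q\ge2$ be a power of two and let $N=q^d$. For $z\in\mathbb Z_N$ with base-$q$ digits $z_0,\dots,z_{d-1}$, let $F(z)=\sum_i z_i^2$. Let $\bar F$ be the mean of $F$. Choose a threshold $\tau$ with $|\tau-\bar F|\le d/2$, and define
$$a(z)=1\iff F(z)\ge\tau.\tag{3}$$

**Theorem 2.** *Let $N\le n$, and let $p$ be the open fraction of the aperture (3). With independent shifts, for every code of rate $r$ and distortion $\delta$ and every $\mathbf x\in\mathcal Q$, the decoder (2) satisfies*
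$$\mathrm{MSE}(\mathbf x)\le\kappa_p\frac{\delta}{nB}+\rho^2\Big(2e^{-d/(2q^4)}+8dq^2\,160^d\,\frac{B^3r}{N}\Big).$$
*By the choice of $\tau$, $p$ can be brought within $d^{-1/2}+e^{-d/(2q^4)}$ of any prescribed value in $[0,1]$.*

The aperture does not depend on the code, on its rate, or on $B$. It can be half open, like a maximal-length sequence, so the difference between the two is not one of light throughput.

Fix $B\ge2$ and $0<\varepsilon<1/18$. Say that a bank *supports* rate $r$ if, under independent shifts, every class with a rate-$r$ zero-distortion code has a decoder with $\mathrm{MSE}(\mathbf x)\le\varepsilon\rho^2$ for all $\mathbf x$ in the class. Let $r^*(n,N)$ be the supremum of the rates supported by banks with at most $N$ positions.

**Corollary 1.** *As $M=\min(n,N)\to\infty$,*
$$M^{1-O(1/\log\log M)}\le r^*(n,N)\le M+1 .$$

Thus rate $r\le n^{1-\Omega(1)}$ requires $r^{1+o(1)}$ positions, and that many suffice. By Theorem 1(b), CSP needs about $2^r$ positions as soon as the distortion is positive.

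### C. Independent shifts: a longer plate

Theorem 2 is nontrivial only for very large $N$. Allowing more positions gives small constants and removes the loss in the exponent.

**Theorem 3.** *Let $n\ge2$, $0<r\le n/4$ and $\ell=\lceil\log_2n\rceil$. There is a bank with $N\le2^{\ell^2}$ such that the following holds under independent shifts. For every code of rate $r$ and distortion $\delta$, some decoder satisfies, for all $\mathbf x\in\mathcal Q$,*
$$\mathrm{MSE}(\mathbf x)\le\frac{\delta}{nB}+4\rho^2B\sqrt{\frac rn}.$$

Together with Theorem 1(a), this gives $r^*(n,N)=\Theta(n)$ for $N\ge2^{\ell^2}$.

For i.i.d. $\mathrm{Bern}(p)$ masks, the bounds in [1, Theorem 1] and [2, Theorem 4.1] multiply $\delta/(nB)$ by $1+Bp/(1-p)$. Their second term has order at least $\rho^2B^{3/2}\sqrt{r/n}$. Theorem 3 is smaller in both terms, and it uses $\ell^2$ random bits per frame instead of order $n$. On the other hand, those bounds hold with exponentially high probability, while ours is a bound on the mean.

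### D. Dependent shifts: a rigid sweep

Let $q\ge2$ be a power of two, $K=B2^d$ and $N=Kq^{2d}$. Write $z\in\mathbb Z_N$ as $z=z^\flat+Kz^\sharp$ with $0\le z^\flat<K$. Split the $2d$ digits of $z^\sharp$ into two vectors $\mathbf z_{\rm I},\mathbf z_{\rm II}$ of length $d$.

For $\beta=0,\dots,B-1$, let $F_\beta(z^\sharp)$ be $\|\mathbf z_{\rm II}-\beta\mathbf z_{\rm I}\|^2$ minus its mean over $z^\sharp$. Let $\chi(z^\sharp)$ be the smallest $\beta$ that minimizes $F_\beta(z^\sharp)$. Define
$$a(z)=1\iff z^\flat\ge B\ \text{ and }\ z^\flat\equiv\chi(z^\sharp)\pmod B.\tag{4}$$

**Theorem 4.** *Let $N\le n$ and sweep the aperture (4). For every code of rate $r$ and distortion $\delta$, some decoder satisfies, for all $\mathbf x\in\mathcal Q$,*
$$\mathrm{MSE}(\mathbf x)\le\frac{\delta}{nB}+\rho^2\Big(2Be^{-d/(2B^4q^4)}+4d^2q^4(5120B)^d\,\frac{Br}{q^d}\Big).$$
*For fixed $B$, the parameters can be chosen so that the last term is $o(\rho^2)$ for all $r\le n^{1/2-O(1/\log\log n)}$.*

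**Corollary 2.** *Assume also that $N$ divides $n$. Let the scene be a random element of $\mathcal Q$ whose law is invariant under cyclic shifts of the pixel index. Then, for every fixed offset $s$, the mean squared error of the posterior mean, per entry, obeys the bound of Theorem 4.*

## V. Proofs

### A. Proof of Proposition 1

Fix $\mathbf x$ and put $\boldsymbol\mu=\mathbf x-\tilde{\mathbf x}$.

*(i)* Fix $b$ and condition on the shifts of the other frames. For a flip set $(\sigma_1,j_1),(\sigma_2,j_2),\dots$ of value $\gamma$, define the linear functionals
$$w_t(\mathbf c)=(1-\gamma)c_{bj_t}+\sum_{b'\ne b}D_{b'j_t}c_{b'j_t}.$$
They do not depend on $s_b$. On the cube they are bounded by $B\rho/2$ in absolute value.

Suppose that $s_b=\sigma_t$. The flip property gives $(\mathbf H\mathbf c)_{j_u}=w_u(\mathbf c)$ for all $u<t$. Hence (1) gives the round-$t$ weights of Lemma 3 in the Appendix, with outcomes $w_u(\mathbf x)$, predictions $w_u(\mathbf c)$ and $\Lambda=B\rho$. Moreover,
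$$w_t(\mathbf c)=(\mathbf H\mathbf c)_{j_t}+(1-2\gamma)c_{bj_t},$$
so (2) gives
$$\hat x_{bj_t}-x_{bj_t}=(1-2\gamma)\big(w_t(\bar{\mathbf c})-w_t(\mathbf x)\big).$$
Thus the error at pixel $j_t$ when $s_b=\sigma_t$ is, up to sign, the forecaster's error in round $t$. Different rounds correspond to different values of $s_b$, but they all belong to the same run of the forecaster. By Lemma 3, the squared errors attached to the entries of this flip set sum to at most
$$\sum_t w_t(\boldsymbol\mu)^2+2B^3\rho^2r .$$

An uncovered entry costs at most $\rho^2/4$. We sum over all entries, divide by $N$, and average over the other shifts. This gives
$$\mathrm E\sum_j(\hat x_{bj}-x_{bj})^2\le\sum_j\mathrm E\Big((1-D_{bj})\mu_{bj}+\sum_{b'\ne b}D_{b'j}\mu_{b'j}\Big)^2+n\rho^2\Big(\frac\eta4+\frac{2B^3r}m\Big).$$

For fixed $j$, the variables $D_{1j},\dots,D_{Bj}$ are i.i.d. $\mathrm{Bern}(p_j)$ with $p_j\le p$. Write $\boldsymbol\mu_j=(\mu_{bj})_b$. The expectations on the right, summed over $b$, equal
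$$Bp_j(1-p_j)\|\boldsymbol\mu_j\|^2+\big\|\big(p_j\mathbf 1\mathbf 1^T+(1-2p_j)I\big)\boldsymbol\mu_j\big\|^2\le\kappa_p\|\boldsymbol\mu_j\|^2 .$$
Summing over $j$ and dividing by $nB$ proves (i).

*(ii)* Call a pixel *clear* if it is closed in all frames other than $b$. The decoder acts as follows.

- At a clear pixel with $D_{bj}=1$, it outputs $y_j$, which equals $x_{bj}$.
- At a clear pixel whose entry is the $t$-th member of a flip set, it outputs the average of $c_{bj}$ with weights proportional to $\exp\big(-\frac1{2\rho^2}\sum(y_{j_u}-c_{bj_u})^2\big)$. The sum is over the clear pixels $j_u$ with $u<t$.
- Elsewhere it outputs 0.

Given the other shifts, the set of clear pixels is fixed. If $s_b=\sigma_t$, then $y_{j_u}=x_{bj_u}$ at every clear $j_u$ with $u<t$. Apply Lemma 3 to the clear members of the flip set, with $\Lambda=\rho$. Their squared errors sum to at most $\sum_t\mu_{bj_t}^2+2\rho^2Br$. A pixel fails to be clear with probability at most $Bp$. Summing as before proves (ii).

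*(iii)* Use the decoder of (ii), treating every pixel as clear. By hypothesis, $D_{bj}=1$ implies $y_j=x_{bj}$. So the error at $(b,j)$ depends only on $s_b$, and the same calculation applies without conditioning. ∎

### B. Proof of Theorem 1

*(a)* Let $V$ be the subspace that defines $L$. Let $\mathcal Q$ consist of the scenes $x_{bj}=\frac\rho2(-1)^{v_{bj}}$ with $\mathbf v_1,\dots,\mathbf v_B\in V$. It has $2^{BL}$ elements and serves as its own codebook.

Fix the shifts. Suppose that an involution of $\mathcal Q$ preserves a prior and preserves $\mathbf y$. Then every entry of $\mathbf x$ that it negates has Bayes squared error at least $\rho^2/4$. We use two priors.

First take the uniform prior. Adding $\mathbf 1+A(s_b,\cdot)$ to each $\mathbf v_b$ negates exactly the closed entries, and it preserves $\mathbf y$.

Next take the uniform prior on the scenes with $\mathbf v_{2i}=\mathbf v_{2i-1}+\mathbf 1$ for all $i\le B/2$. The $i$-th pair of frames contributes $(D_{2i-1,j}-D_{2i,j})x_{2i-1,j}$ to $y_j$. Add $\mathbf 1+A(s_{2i-1},\cdot)+A(s_{2i},\cdot)$ to both members of the pair. This negates both frames wherever their masks agree, and it preserves $\mathbf y$.

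Let $\alpha$ be the expected fraction of (pair, pixel) combinations at which the two masks agree. Where they disagree, one of them is closed. At least two thirds of the frames are paired. So the larger of the two Bayes risks is at least
$$\frac23\cdot\frac{\rho^2}4\cdot\max\Big(\frac{1-\alpha}2,\ \alpha\Big)\ge\frac{\rho^2}{18}.$$

*(b)* For each of the $N^B$ choices of shifts, build a decoy as follows. At every pixel, give the closed frames the value $\rho/2$. Give the open frames the values $\pm\rho/2$ alternately, replacing the last one by 0 if their number is odd. The decoy lies in the kernel of the corresponding $\mathbf H$, and its squared norm is at least $n(B-1)\rho^2/4$.

Choose $0<\epsilon\le\rho/2$ with $nB\epsilon^2\le\delta$. Let $\mathcal C$ consist of the decoys and $\epsilon\mathbf 1$, so that $|\mathcal C|\le(N+1)^B$. Let $\mathcal Q=\mathcal C\cup\{\mathbf 0\}$, and encode $\mathbf 0$ by $\epsilon\mathbf 1$.

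For $\mathbf x=\mathbf 0$, some decoy always has zero residual. The residual of $\epsilon\mathbf 1$ is positive when $\mathbf H\neq0$. Hence CSP returns a decoy. ∎

### C. Proof of Theorem 2

We first remove the carries from addition.

**Lemma 1.** *Let $q=2^\nu\ge 2$, $t\ge1$ and $c_0\in\{0,1\}$. There are disjoint product sets $\mathcal S\times\mathcal J\subset\mathbb Z_{q^t}^2$, called boxes, with the following properties.*

1. *They cover all but a fraction $e^{-t/2}$ of the pairs $(s,j)$.*
2. *On each box, the digit vector of $j+s+c_0$ is $\mathbf j+\mathbf s+\mathbf o$, where $\mathbf o$ depends only on the box.*
3. *There are at most $(32q)^t$ combinations of a box and a value of $\mathbf j+\mathbf s$ on it. The same holds for $\mathbf j-\mathbf s$.*

*Proof.* Partition the pairs of digits $(u,v)$ into square cells. If $u+v=q-1$, the pair forms its own cell. Otherwise, let $h$ be the highest binary position in which $u$ and $q-1-v$ differ. The cell then consists of all pairs that agree with $(u,v)$ in positions $h$ and above, and it has side $2^h$.

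On a cell, one of the relations $u+v\ge q$, $u+v=q-1$ and $u+v\le q-2$ holds throughout. So the outgoing carry is determined by the cell and the incoming carry. On a product of $t$ cells all carries are therefore constant, which gives property 2.

Let $\omega$ be the product of the sides of the $t$ cells. Keep as boxes the products with $\omega\ge(q/16)^t$. The side $\lambda$ of the cell containing a uniformly random digit pair satisfies
$$\mathrm E\,(q/\lambda)^{1/2}=\sum_{i=1}^{\nu}2^{-i/2}+2^{-\nu/2}\le1+\sqrt2 .$$
By independence of the digits and Markov's inequality, the discarded fraction is at most $((1+\sqrt2)/4)^t\le e^{-t/2}$.

A box has $\omega^2$ elements, and $\mathbf j\pm\mathbf s$ takes at most $2^t\omega$ values on it. Summing over the boxes,
$$\sum2^t\omega\le(32/q)^t\sum\omega^2\le(32q)^t.\qquad∎$$

**Lemma 2.** *Every finite subset of $\mathbb Z^d$ splits into at most $5^d$ parts, within each of which distinct points have squared distance greater than $d$.*

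*Proof.* The number of $\mathbf v\in\mathbb Z^d$ with $\|\mathbf v\|^2\le d$ is at most $2^d(\sum_{i\in\mathbb Z}2^{-i^2})^d\le5^d$. Color the points greedily. ∎

Now consider the $N\times N$ bank $a(j+s)$, and write $z=j+s$. Apply Lemma 1 with $t=d$ and $c_0=0$. Discard the entries outside the boxes and those with $|F(z)-\bar F|>d/2$. By Hoeffding's inequality, the discarded fraction is at most
$$e^{-d/2}+2e^{-d/(2q^4)}\le3e^{-d/(2q^4)}.$$
Every remaining entry has $|F(z)-\tau|\le d$.

We sort the remaining entries into groups. For two entries $(s,j)$ and $(s',j')$ of one group, put $\mathbf v=\mathbf j'-\mathbf j$. They will lie in the same box. So $(s,j')$ lies in that box too, and $j'+s$ has digit vector $\mathbf z+\mathbf v$.

*Closed entries.* Group these by the box, the vector $\mathbf j+\mathbf s$, and the integer $\langle\mathbf z,\mathbf j\rangle$. Within a group $\mathbf z$ is constant and $\langle\mathbf z,\mathbf v\rangle=0$. Hence
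$$F(j'+s)=F(z)+\|\mathbf v\|^2 .$$

*Open entries.* Group these by the box, the vector $\mathbf j-\mathbf s$, and the integer $F(z)$. Within a group, $j'+s'$ has digit vector $\mathbf z+2\mathbf v$, and $\|\mathbf z+2\mathbf v\|^2=\|\mathbf z\|^2$. So $\langle\mathbf z,\mathbf v\rangle=-\|\mathbf v\|^2$, and
$$F(j'+s)=F(z)-\|\mathbf v\|^2 .$$

In both cases, $\|\mathbf v\|^2>d$ implies $a(j'+s)\ne a(j+s)$. Within a group, an entry is determined by $\mathbf j$. So Lemma 2 splits each group into at most $5^d$ flip sets. Each of the two integers above takes at most $dq^2$ values. The total number of flip sets is therefore at most
$$2(32q)^d\,dq^2\,5^d=2dq^2\,160^dN .$$

To pass to $n\ge N$ columns, repeat the construction on $\lceil n/N\rceil\le2n/N$ consecutive periods and truncate the last one. A subset of a flip set is a flip set, so this at most halves $m$ and doubles $\eta$. We obtain an $(m,\eta)$-bank with
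$$m=\frac{N}{4dq^2\,160^d},\qquad\eta=6e^{-d/(2q^4)}.$$
Every column has open fraction $p$, and Proposition 1(i) gives the error bound.

It remains to adjust $p$. By Hoeffding's inequality, as $\tau$ crosses its range, $p$ falls from at least $1-e^{-d/(2q^4)}$ to at most $e^{-d/(2q^4)}$. Each jump is an atom of $F$. Condition on all but the lowest bit of every digit. Then $F$ is a constant plus a sum of $d$ fair bits with positive weights. By Erdős's form of the Littlewood–Offord inequality [18], its atoms are at most $\binom d{\lfloor d/2\rfloor}2^{-d}\le d^{-1/2}$. ∎

### D. Proof of Corollary 1

The upper bound follows from Theorem 1(a), since $L\le M+1$.

For the lower bound, let $q$ be the largest power of two not exceeding $(\ln M)^{1/8}$, and let $d=\lfloor\log_qM\rfloor$. Then $M/q\le q^d\le M$ and $d/q^4\to\infty$. Also $dq^3160^d=M^{O(1/\log\log M)}$. Apply Theorem 2 with period $q^d$ and $\delta=0$. ∎

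### E. Proof of Theorem 3

Let $k=\lceil2\sqrt{rn}\rceil$, so that $k\le n\le2^\ell$. Choose independent uniform maps $h_1,\dots,h_k$ from $\{1,\dots,\ell\}$ to itself, and let $T_i$ be the graph of $h_i$. For $i\ne i'$,
$$\mathrm E\,2^{|T_i\cap T_{i'}|}=(1+1/\ell)^\ell<e.$$
We can therefore fix maps with $\sum_{i\ne i'}2^{|T_i\cap T_{i'}|}\le ek(k-1)$.

For $W\in\{0,1\}^{\ell\times\ell}$, let $J_i(W)=(W_{t,h_i(t)})_{t=1}^\ell$. Let $W_{-i}$ be the restriction of $W$ to the complement of $T_i$.

The columns of the bank are indexed by $\{0,1\}^\ell$. Its rows are the pairs $(i,w)$, where $w$ is a binary array on the complement of $T_i$. Thus $N=k2^{\ell^2-\ell}\le2^{\ell^2}$. Row $(i,w)$ is open exactly at the columns $J_{i'}(W)$ with $i'\ne i$ and $W_{-i}=w$. There are at most $\sum_{i'\ne i}2^{|T_i\cap T_{i'}|}$ such columns.

Complementing the $t$-th row of $W$ flips bit $t$ of every $J_i(W)$ and permutes the rows of the bank. Hence all columns have the same open fraction, and it satisfies
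$$p\le e(k-1)2^{-\ell}\le2e\sqrt{r/n}.$$

The map $(i,W)\mapsto\big((i,W_{-i}),J_i(W)\big)$ is a bijection onto the entries. For fixed $W$, row $(i,W_{-i})$ is open at $J_{i'}(W)$ for every $i'\ne i$. So the closed entries among the $k$ entries belonging to $W$ form a flip set of value 0. These $2^{\ell^2}=N2^\ell/k\le2Nn/k$ sets cover all closed entries.

Keep any $n$ columns. The result is a one-sided $(k/2,0)$-bank. By Proposition 1(ii),
$$\mathrm{MSE}(\mathbf x)\le\frac\delta{nB}+\Big(\frac e2+2\Big)\rho^2B\sqrt{\frac rn}.\qquad∎$$

### F. Proof of Theorem 4

Open positions of (4) within one block of length $K$ differ by multiples of $B$, and each block begins with $B$ closed positions. So any $B$ consecutive positions contain at most one open position. Under a sweep, no pixel is therefore open in two frames, and each $s_b$ is uniform.

Consider the $N\times N$ bank, and write $z=j+s$. The pair $(s^\flat,j^\flat)$ determines $z^\flat$. It also determines the carry $c_0$ in $z^\sharp=j^\sharp+s^\sharp+c_0$. Apply Lemma 1 to $(s^\sharp,j^\sharp)$ with $t=2d$.

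Discard the entries outside the boxes, those with $z^\flat<B$, and those with $|F_\beta(z^\sharp)|>d/2$ for some $\beta$. Each $F_\beta$ is a centered sum of $d$ independent terms that lie in $[0,B^2q^2]$. So the discarded fraction is at most
$$e^{-d}+2^{-d}+2Be^{-d/(2B^4q^4)}\le3Be^{-d/(2B^4q^4)}.$$

For a remaining closed entry, put $\beta=z^\flat\bmod B$. Let $\mathbf j_{\rm I},\mathbf j_{\rm II}$ be the two halves of the digit vector of $j^\sharp$. Group these entries by

- the pair $(s^\flat,j^\flat)$;
- the box and the digit vector $(\mathbf z_{\rm I},\mathbf z_{\rm II})$;
- the vector $\mathbf j_{\rm II}-\beta\mathbf j_{\rm I}$;
- the integers $\langle\mathbf z_{\rm I},\mathbf j_{\rm I}\rangle$ and $\langle\mathbf z_{\rm II},\mathbf j_{\rm I}\rangle$.

There are at most $K^2(32q)^{2d}(Bq)^d(dq^2)^2$ groups. Within a group, an entry is determined by $\mathbf j_{\rm I}$.

Take $(s,j)$ and $(s',j')$ in one group, and put $\mathbf v=\mathbf j'_{\rm I}-\mathbf j_{\rm I}$. Then $\mathbf v$ is orthogonal to both $\mathbf z_{\rm I}$ and $\mathbf z_{\rm II}$. The position $j'+s$ has low part $z^\flat$, and its high part has digits $(\mathbf z_{\rm I}+\mathbf v,\ \mathbf z_{\rm II}+\beta\mathbf v)$. Hence, for every $\beta'$,
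$$F_{\beta'}\big((j'+s)^\sharp\big)=F_{\beta'}(z^\sharp)+(\beta-\beta')^2\|\mathbf v\|^2 .$$
If $\|\mathbf v\|^2>d$, this is at most $d/2$ for $\beta'=\beta$ and greater than $d/2$ for every other $\beta'$. Then $\chi((j'+s)^\sharp)=\beta$, so $a(j'+s)=1$.

By Lemma 2, each group splits into at most $5^d$ flip sets of value 0. Since $N^2=K^2q^{4d}$, extending to $n$ columns as before gives a one-sided $(m,\eta)$-bank with
$$m=\frac{q^d}{2d^2q^4(5120B)^d},\qquad\eta=6Be^{-d/(2B^4q^4)}.$$
Proposition 1(iii) gives the bound.

For the last assertion, let $q$ be the largest power of two not exceeding $(\ln n)^{1/8}$. Let $d$ be the largest integer with $B(2q^2)^d\le n$. Then $d/q^4\to\infty$ and $m=n^{1/2-O(1/\log\log n)}$. ∎

### G. Proof of Corollary 2

Since $N$ divides $n$, changing the offset amounts to shifting the scene and the measurement cyclically. By invariance, the Bayes risk is the same for every offset. Its average over the offsets is at most the risk of the decoder in Theorem 4. ∎

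## VI. Conclusion

One fixed binary aperture, shifted at random, can recover every compressible class up to a rate that is nearly linear in the number of positions or pixels, whichever is smaller. No aperture can exceed the linear rate. A flat spectrum does not ensure this property, and CSP cannot exploit it. A decomposition of the bank into large induced matchings does ensure it.

Theorems 2 and 4 are asymptotic in nature, and our decoders, like CSP, enumerate the codebook. Three problems remain open. For the sweep, the optimal exponent lies between $1/2$ and $1$. For independent shifts with $N\asymp n$, we do not know whether the $o(1)$ in the exponent is necessary. We also do not know whether a Bernoulli aperture, drawn once and then fixed, serves all classes simultaneously.

## Appendix: Prediction with exponential weights

The following regret bound is standard [17, Chapter 3]. We include its short proof.

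**Lemma 3.** *Let $\xi_t$ be real outcomes and let $\xi_t(\mathbf c)$, $\mathbf c\in\mathcal C$, be predictions with $|\xi_t(\mathbf c)-\xi_t|\le\Lambda$, for $t=1,\dots,T$. Put $\theta=1/(2\Lambda^2)$. Let $\hat\xi_t$ be the average of $\xi_t(\mathbf c)$ with weights proportional to $\exp\big(-\theta\sum_{u<t}(\xi_u(\mathbf c)-\xi_u)^2\big)$. Then, for every $\mathbf c\in\mathcal C$,*
$$\sum_t(\hat\xi_t-\xi_t)^2\le\sum_t(\xi_t(\mathbf c)-\xi_t)^2+2\Lambda^2\ln|\mathcal C| .$$

*Proof.* Let $Z_t$ be the sum of the unnormalized weights in round $t$. The function $u\mapsto e^{-\theta u^2}$ is concave on $[-\Lambda,\Lambda]$. Jensen's inequality therefore gives $Z_{t+1}/Z_t\le e^{-\theta(\hat\xi_t-\xi_t)^2}$. Multiply these inequalities, and use $Z_1=|\mathcal C|$ and $Z_{T+1}\ge\exp\big(-\theta\sum_t(\xi_t(\mathbf c)-\xi_t)^2\big)$. ∎
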